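# A Short Proof of the Characterization of the Dirichlet Process by Independence Relations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rolin (1992) showed that a random probability measure is a Dirichlet process if its conditional probabilities given any set are independent of its values outside that set. The measure is assumed not to be deterministic, and its mean must charge three disjoint sets. We give a short self-contained proof, valid on any measurable space. The independence relations persist after an observation, and the order of two observations is irrelevant. These two facts force the updating rule of Pólya's urn.

Keywords: Dirichlet process, Neutrality, Posterior distribution, Pólya urn.

AMS-MOS Primary: 62E10
Secondary: 60G57, 62F15

## 1. Introduction

The object of this paper is a simple proof of Theorem 5.3 of Rolin (1992), restated below as Theorem 4.1. Under two nontriviality conditions, this theorem characterizes the Dirichlet process by independence relations alone. The original proof is a sketch, and its main step is taken from characterizations of the Dirichlet distribution due to Fabius (1973) and to James and Mosimann (1980).

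We use no earlier characterization. To a nondegenerate distribution on the open simplex that has at least three coordinates and satisfies the independence relations, we attach a vector computed from its first two moments. Exchanging two observations shows that each observation adds one to the corresponding coordinate of this vector, and this determines the distribution. Section 2 fixes the notation, Section 3 contains the argument just described, and Section 4 applies it to random measures.

## 2. The Dirichlet Process and Random Conditional Probabilities

For a vector $a=(a_1,\dots,a_k)$ with positive coordinates, put $|a|=\sum_\ell a_\ell$. The Dirichlet distribution $\mathrm{Di}[a]$ has the moments

$$
E\Big[\prod_{1\le \ell\le k}x_\ell^{n_\ell}\Big]=\frac{\prod_{1\le \ell\le k}(a_\ell)_{n_\ell}}{(|a|)_{n_1+\dots+n_k}},\qquad n_\ell=0,1,2,\dots, \tag{2.1}
$$

where $(t)_n=t(t+1)\cdots(t+n-1)$ and $(t)_0=1$. Since its support is bounded, these moments determine it. As usual, a parameter equal to zero stands for a coordinate that vanishes almost surely. If the coordinates of a Dirichlet vector are added in groups, the result is a Dirichlet vector whose parameters are added in the same groups (see Ferguson (1973), Section 2). In particular, each partial sum has a beta distribution, denoted by $\mathrm{Be}$.

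Let $F$ be a random probability measure on a measurable space $(S,\mathcal S)$. All partitions of $S$ are understood to be finite and measurable. The following definition is that of Ferguson (1973).

**Definition 2.1.** *Let $0<\alpha<\infty$ and let $\mu$ be a probability measure on $(S,\mathcal S)$. We call $F$ a Dirichlet process, and write $F\sim\mathcal Di(\alpha\mu)$, when*

$$
(F(D_1),\dots,F(D_r))\sim\mathrm{Di}[\alpha\mu(D_1),\dots,\alpha\mu(D_r)]
$$

*for every partition $\{D_1,\dots,D_r\}$ of $S$.*

For $A,B\in\mathcal S$ we set, as in formulas (5.1)–(5.3) of Rolin (1992),

$$
F(B\mid A)=\begin{cases}F(B\cap A)/F(A)&\text{if }F(A)>0,\\[2pt] 1&\text{if }F(A)=0,\end{cases}
\qquad\quad
\mathcal F_A=\sigma\{F(A\cap C):C\in\mathcal S\}. \tag{2.2}
$$

Independence is denoted by $\perp\!\!\!\perp$ and variance by $V$.

## 3. Neutral Distributions and Their Posterior Distributions

Fix $k\ge3$ and let $\Delta=\{x\in\,]0,1[^k:\sum_\ell x_\ell=1\}$. We write $e_1,\dots,e_k$ for the unit vectors, and $u\propto v$ when $u$ is a positive multiple of $v$. For a probability distribution $Q$ on $\Delta$, let $m(Q)$ be its mean vector and let

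$$
Q^\ell(dx)=\frac{x_\ell}{m_\ell(Q)}\,Q(dx). \tag{3.1}
$$

This is the posterior distribution after one observation in cell $\ell$, the prior being $Q$.

We call $Q$ *neutral* if, under $Q$,

$$
\frac{x_i}{x_i+x_j}\perp\!\!\!\perp\{x_\ell:\ell\ne i,j\}\qquad\text{for all } i\ne j. \tag{3.2}
$$

This is a variant of the notion introduced by Connor and Mosimann (1969). Let $\mathcal N$ be the set of neutral distributions on $\Delta$ that are not point masses.

**Lemma 3.1.** *Let $Q\in\mathcal N$. Then $Q^\ell\in\mathcal N$ for every $\ell$, and there is a vector $a(Q)$ with positive coordinates such that*

$$
m(Q)\propto a(Q),\qquad m(Q^\ell)\propto a(Q)+e_\ell\quad(1\le\ell\le k). \tag{3.3}
$$

**Proof:** Fix $i\neq j$ and denote the two sides of (3.2) by $R$ and $W$. The sum $T=x_i+x_j$ is a function of $W$, and $x_i=RT$, $x_j=(1-R)T$. Hence, for every $\ell$, the density in (3.1) has the form $f(R)g(W)$, so that $R$ and $W$ remain independent under $Q^\ell$. The density is positive, so $Q^\ell$ is not a point mass. Thus $Q^\ell\in\mathcal N$.

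Now take expectations under $Q$, write $m=m(Q)$, and put $c_{i\ell}=E[x_ix_\ell]/(m_im_\ell)$ for $i\ne\ell$. For distinct $i,j,\ell$, independence gives

$$
c_{i\ell}=\frac{E[R]\,E[Tx_\ell]}{E[R]\,E[T]\,m_\ell}=\frac{E[1-R]\,E[Tx_\ell]}{E[1-R]\,E[T]\,m_\ell}=c_{j\ell}.
$$

Since also $c_{i\ell}=c_{\ell i}$, all these numbers have a common value $c>0$. This means that $m_i(Q^\ell)=c\,m_i$ for $i\ne\ell$. The coordinates of a mean vector add up to one, so

$$
m(Q^\ell)=c\,m+(1-c)\,e_\ell .
$$

The $\ell$-th coordinate of this identity gives $V[x_\ell]=(1-c)\,m_\ell(1-m_\ell)$. As $Q$ is not a point mass, $c<1$, and we take $a(Q)=\frac{c}{1-c}\,m$. ∎

The next lemma is the main step.

**Lemma 3.2.** *If $Q\in\mathcal N$, then $a(Q^i)=a(Q)+e_i$ for every $i$.*

**Proof:** Write $a=a(Q)$. For each $i$, both $a(Q^i)$ and $a+e_i$ are proportional to $m(Q^i)$, so $s_i\,a(Q^i)=a+e_i$ for some $s_i>0$. For $j\ne i$, relation (3.3) applied to $Q^i$ gives

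$$
m\big((Q^i)^j\big)\propto a(Q^i)+e_j\propto a+e_i+s_ie_j .
$$

But $(Q^i)^j=(Q^j)^i$, both being proportional to $x_ix_j\,Q(dx)$. Therefore

$$
a+e_i+s_ie_j\ \propto\ a+s_je_i+e_j. \tag{3.4}
$$

Since $k\ge3$, there is an index $\ell\ne i,j$, at which both sides have the coordinate $a_\ell>0$. The two sides are thus equal, and $s_i=1$. ∎

**Proposition 3.3.** *If $Q\in\mathcal N$, then $Q=\mathrm{Di}[a(Q)]$.*

**Proof:** We show that (2.1) holds with $a=a(Q)$, for all $Q\in\mathcal N$ at once, by induction on the total degree. Degree zero is trivial. For a monomial $h=\prod_\ell x_\ell^{n_\ell}$ of degree $n$, apply the induction hypothesis to $Q^i$, whose vector is $a+e_i$ by Lemma 3.2. This gives

$$
\int x_i\,h\,dQ=\frac{a_i}{|a|}\int h\,dQ^i=\frac{a_i\,(a_i+1)_{n_i}\prod_{\ell\ne i}(a_\ell)_{n_\ell}}{|a|\,(|a|+1)_n}.
$$

Since $t\,(t+1)_n=(t)_{n+1}$, this is (2.1) for the monomial $x_ih$. ∎

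The statement of Proposition 3.3 is not new. Characterizations of the Dirichlet distribution by neutrality were obtained by Darroch and Ratcliff (1971) under assumptions on densities. Fabius (1973) dispensed with these assumptions and also treated vanishing coordinates; see also James and Mosimann (1980). Bobecka and Wesołowski (2007) study both the distribution and the process by the method of moments, which Massam and Wesołowski (2016) apply to graphical models. In that method the independence relations become functional equations for the mixed moments of all orders, and these equations must then be solved. Here independence enters a single moment computation, of order two, and the only equation to solve is (3.4).

Two of the ideas used above also have a history. That independence properties of a prior pass to the posterior is familiar from Doksum (1974). The use of a third cell and of the order of the observations to identify a linear prediction rule goes back to the "sufficientness" argument of Johnson (1932), as developed by Zabell (1982), and Lemma 3.2 is a one-step version of that idea. In their argument a condition on the prediction rule is postulated for all sample sizes. Here the stability of $\mathcal N$ allows us to work with only two observations. For other characterizations through posterior distributions, see Böge and Möcks (1986) and Last (2018).

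## 4. From Neutral Distributions to the Dirichlet Process

We can now prove Theorem 5.3 of Rolin (1992). The space need not be standard Borel.

**Theorem 4.1.** *Let $\mu(\cdot)=E[F(\cdot)]$ be the mean of a random probability measure $F$ on $(S,\mathcal S)$. Assume that*

*(i) $F(B\mid A)\perp\!\!\!\perp\mathcal F_{A^c}$ whenever $A,B\in\mathcal S$ and $0<\mu(A)<1$;*

*(ii) $P[F(B_0)\ne\mu(B_0)]>0$ for some $B_0\in\mathcal S$ with $0<\mu(B_0)<1$;*

*(iii) $S$ has a partition $\{B_1,B_2,B_3\}$ into sets of positive $\mu$-measure.*

*Then $F\sim\mathcal Di(\alpha\mu)$ for some $\alpha\in\,]0,\infty[$.*

**Proof:** If $\mu(A)=0$, then $F(A)=0$ a.s. We first check that $F(A)>0$ a.s. if $\mu(A)>0$. This is clear when $\mu(A)=1$. When $0<\mu(A)<1$, definition (2.2) gives

$$
F(\emptyset\mid A)=\mathbf 1_{\{F(A)=0\}}=\mathbf 1_{\{F(A^c)=1\}}.
$$

This variable is $\mathcal F_{A^c}$-measurable and, by (i), independent of $\mathcal F_{A^c}$. It is therefore a.s. constant, and the constant is $0$ because $\mu(A)>0$.

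Now let $\{D_1,\dots,D_r\}$ be any partition of $S$. Form its common refinement with $\{B_0,B_0^c\}$ and $\{B_1,B_2,B_3\}$, and let $C_1,\dots,C_k$ be the cells of positive $\mu$-measure. By (iii), $k\ge3$. By the preceding paragraph, the distribution $Q$ of $(F(C_1),\dots,F(C_k))$ is carried by $\Delta$. It is neutral by (i), applied with $A=C_i\cup C_j$ and $B=C_i$; here $\mu(A)<1$ because $k\geq 3$. It is not a point mass by (ii), since $F(B_0)$ is a.s. a sum of some of the $F(C_\ell)$.

By Proposition 3.3 and (3.3), $Q=\mathrm{Di}[\alpha\mu(C_1),\dots,\alpha\mu(C_k)]$ with $\alpha=|a(Q)|\in\,]0,\infty[$. Adding coordinates in groups, we obtain

$$
(F(D_1),\dots,F(D_r))\sim\mathrm{Di}[\alpha\mu(D_1),\dots,\alpha\mu(D_r)]
$$

and also $F(B_0)\sim\mathrm{Be}[\alpha\mu(B_0),\alpha\mu(B_0^c)]$. The latter gives

$$
\alpha+1=\frac{\mu(B_0)\,\mu(B_0^c)}{V[F(B_0)]}, \tag{4.1}
$$

so $\alpha$ does not depend on the partition $\{D_1,\dots,D_r\}$. ∎

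Rolin's argument first extends (ii) to every nontrivial set. It then obtains a beta distribution for each $F(B)$ from the results of Fabius and of James and Mosimann. Finally it recovers the joint distributions from the marginal ones by a separate result, his Theorem 5.2. The proof above needs none of these steps, and that separate result becomes a consequence. We record it for completeness; its "only if" part is proved by the usual Gamma argument, as in Rolin's paper.

**Corollary 4.2.** *Let $0<\alpha<\infty$ and let $\mu$ be a probability measure on $(S,\mathcal S)$. Then $F\sim\mathcal Di(\alpha\mu)$ if and only if condition (i) of Theorem 4.1 holds and $F(B)\sim\mathrm{Be}[\alpha\mu(B),\alpha\mu(B^c)]$ for every $B\in\mathcal S$.*

**Proof:** Suppose that the two conditions hold, so that $\mu$ is the mean of $F$. If (iii) fails, every partition has at most two cells of positive $\mu$-measure, and Definition 2.1 reduces to the beta condition. If (iii) holds, then (ii) holds with $B_0=B_1$. Theorem 4.1 then applies, and (4.1) identifies its parameter with the given $\alpha$.

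Conversely, let $F\sim\mathcal Di(\alpha\mu)$. The beta condition is part of the definition. Let $0<\mu(A)<1$ and let $\{D_3,\dots,D_r\}$ be a partition of $A^c$. The vector

$$
\big(F(A\cap B),F(A\cap B^c),F(D_3),\dots,F(D_r)\big)
$$

is distributed as $(G_1,\dots,G_r)/\sum_\ell G_\ell$, where the $G_\ell$ are independent Gamma variables with a common scale, a variable of shape zero being $0$. The ratio $G_1/(G_1+G_2)$ is independent of $G_1+G_2$, and hence of $(G_1+G_2,G_3,\dots,G_r)$. Thus $F(B\mid A)\perp\!\!\!\perp\sigma\{F(D_3),\dots,F(D_r)\}$. These σ-fields are directed by refinement and generate $\mathcal F_{A^c}$, which proves (i). ∎
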